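# Representing Bayesian Games in a Single Block

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gal and Pfeffer showed that every finite Bayesian game can be represented by a Network of Influence Diagrams (NID). Their construction links many mental models, one for each type. This paper gives a shorter proof, under the same definitions, that uses a single model of linear size with one agent per type. The model has no chance variables apart from constants, and no agent in it refers to another model. A second short construction keeps the original agents. The paper also verifies that some NIDs cannot be represented by Bayesian games, and gives a direct proof that finite NIDs without self-modeling can be, when strategies are matched decision by decision.

**Categories and Subject Descriptors:** I.2 [Computing Methodologies]: Artificial Intelligence

**General Terms:** Languages, Theory

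**Keywords:** Bayesian games, Influence diagrams, Expressive power

## 1. INTRODUCTION

An agent in a game may be unsure what its opponents want, what they believe, and how they reach their decisions. Bayesian games [4] describe such uncertainty with types. Networks of Influence Diagrams, due to Gal and Pfeffer [2], describe it with mental models, called blocks, that refer to one another. The main theorem of [2] says that nothing is lost by adopting the second language: every Bayesian game can be represented by a NID. The journal version [3] gives a conversion that takes linear time.

The proof outlined in [2] creates a block for each type and arranges for that block's references to other blocks to be distributed according to the type's beliefs. Completing this plan takes three steps. The possibly correlated beliefs must be built from chance nodes. The equilibrium conditions must be followed through a cyclic network of references. Finally, each block contains decisions of opponents that correspond to no type, and strategies for these must be supplied in one direction of the proof and discarded in the other. We know of no earlier proof that departs from this plan.

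All three steps can be removed. A type's expected payoff is a sum over the types of its opponents, and an agent's utility in a block is a sum over its utility nodes. We turn each type into an agent and each term of the first sum into a utility node. One block then suffices, and the two equilibrium conditions are the same formula.

Sections 2 and 3 recall the definitions that we need. Section 4 proves the theorem, with the linear size bound, and then shows how to keep the original agents. It goes on to treat the converse for NIDs without self-modeling. There we avoid the reduction to regular NIDs in [2], along with its inductive simulation of automata by matching-pennies games. All sets are finite, the equilibrium conditions are those of [2], and the proofs use no outside results.

### 1.1 Bayesian Games

The ideas we use are classical in game theory. Treating types as separate players is due to Selten, as reported by Harsanyi [4]; Myerson [7, Section 2.8] calls it the type-agent representation. For two players, Howson and Rosenthal [5] used it to obtain a polymatrix game, in which payoffs split into one term per opposing type. Myerson [7, Section 2.8] also explains that beliefs matter to equilibrium only through their product with utilities, so that they can be made uniform. Our second construction combines this observation with the blocks of [2].

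Within the graphical literature, Gal and Pfeffer [3] convert NIDs to single multi-agent influence diagrams, which is the closest precedent for our converse. Foxabbott, Subramani and Ward [1] relate a different belief-based extension of these diagrams to extensive games with incomplete information. Our contribution is to note that the classical ideas fit the NID definitions directly, and so shorten the proofs.

## 2. NID SYNTAX

A *multi-agent influence diagram* (MAID) [6] is a directed acyclic graph of chance, decision and utility nodes. A chance node carries a distribution conditional on its parents. Each decision and utility node has an owner. A pure strategy for a decision maps the values of its *informational parents*, which the owner observes, to an action. A utility node is a real function of its parents, and an agent receives the sum of the utility nodes it owns.

A *NID* is a collection of MAIDs, called *blocks*. For each agent $\alpha$ and decision $D$, a block has a chance node $\mathrm{Mod}[\alpha,D]$ whose value is the block that $\alpha$ thinks is used to make $D$. Mod variables are not informational parents of the decisions they describe, but they may be parents of utility nodes. As in [3], a Mod variable that is certain to equal its own block is left out of the description.

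A block $L$ may model a decision $D$ of block $K$ only if $D$ appears in $L$, with no informational parents beyond those it has in $K$. A strategy for $D$ at $L$ is therefore also a strategy at $K$. The node $D$ may be a chance node in $L$, in which case it is an *automaton* playing a fixed mixed strategy.

An agent $\alpha$ *self-models* at $K$ if, for some decision $D$ that it owns, $\mathrm{Mod}[\alpha,D]$ can take a value other than $K$.

## 3. EQUILIBRIUM CONDITIONS

Call $(K,D)$ a *position* if $D$ is a decision node of block $K$. An equilibrium gives each position two mixed strategies, a *best-response* strategy $\Theta_D^K$ and an *actually-played* strategy $\Phi_D^K$. If $D$ is an automaton in $L$, then $\Phi_D^L$ denotes its fixed strategy.

Fix a position $(K,D)$ owned by $\alpha$. A pure strategy profile $s$ for the decisions of $K$ turns $K$ into a Bayesian network. A *label profile* $m$ assigns to each decision $E\ne D$ of $K$ a block $m_E$ that may model it. In the network given by $s$, consider the event that $\mathrm{Mod}[\alpha,E]=m_E$ for all $E\neq D$. Let the *weight* $W_D^K(m,s)$ be the probability of this event times $\alpha$'s expected utility given the event, or zero if the probability is zero. Put

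$$V_D^K(\tau,\Phi)=\sum_m\sum_s W_D^K(m,s)\,\tau(s_D)\prod_{E\ne D}\Phi_E^{m_E}(s_E).$$

A *NID equilibrium* is a pair $(\Theta,\Phi)$ satisfying, at every position,

$$\Theta_D^K\in\operatorname*{argmax}_{\tau}\ V_D^K(\tau,\Phi), \tag{1}$$

$$\Phi_D^K=q(K)\,\Theta_D^K+\sum_{L\ne K}q(L)\,\Phi_D^L. \tag{2}$$

Here $\tau$ ranges over mixed strategies for $D$, and $q(L)$ is the probability that $\mathrm{Mod}[\alpha,D]=L$ when $\Phi^K$ is played in $K$. These are equations (1) and (2) of [2], with two factors collected into the weight. When no agent self-models, $q(K)=1$, and (2) says simply that $\Phi=\Theta$.

## 4. NIDS AND BAYESIAN GAMES

A Bayesian game $B$ has players $1,\dots,n$. Player $i$ has a set of types $T_i$, a set of actions $C_i$, beliefs $p_i(t_{-i}\mid t_i)$ about the other players' types, and a utility function $u_i(t,c)$ on $T\times C$, where $T=\prod_i T_i$ and $C=\prod_i C_i$. We take the sets $T_i$ to be disjoint, and we do not assume a common prior. A profile $\sigma$ is a *Bayesian Nash equilibrium* if, for every type $t_i$,

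$$\sigma_i(\cdot\mid t_i)\in\operatorname*{argmax}_{\tau\in\Delta C_i}\ \sum_{t_{-i}}\sum_{c}\,p_i(t_{-i}\mid t_i)\,u_i(t,c)\,\tau(c_i)\prod_{j\ne i}\sigma_j(c_j\mid t_j). \tag{3}$$

Let $f$ be an injective map from the types of $B$ to the (block, agent) pairs of a NID $N$. Say that $\sigma$ *matches* $(\Theta,\Phi)$ if, for every type $t_i$, both strategies at $f(t_i)$ equal $\sigma_i(\cdot\mid t_i)$. Following [2], $N$ *represents* $B$ if there is such an $f$ for which:

1. every Bayesian Nash equilibrium of $B$ matches some equilibrium of $N$;
2. every equilibrium of $N$ is matched by some Bayesian Nash equilibrium of $B$.

**THEOREM 1.** *Every finite Bayesian game can be represented by a NID. The NID can be chosen to have a single block and size $O(n|T||C|)$, which is linear in the size of the game's payoff tables.*

*Proof.* Let $N$ have one block $K$, whose agents are the types of $B$. Agent $t_i$ owns a decision $D_{t_i}$ with domain $C_i$ and no informational parents. For each $t_{-i}$, it also owns a utility node with parents $D_{t_1},\dots,D_{t_n}$, whose value when those parents equal $c$ is

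$$p_i(t_{-i}\mid t_i)\,u_i(t,c).$$

Let $f(t_i)=(K,t_i)$.

With only one block, every Mod variable equals $K$. So (2) says that $\Phi=\Theta$, and (1) says that each agent maximizes its expected utility when the decisions are drawn independently. Identify $\Theta$ with a profile of $B$ by writing $\sigma_i(\cdot\mid t_i)$ for the strategy at $D_{t_i}$. If agent $t_i$ plays $\tau$, its utility node for $t_{-i}$ has expected value

$$\sum_c p_i(t_{-i}\mid t_i)\,u_i(t,c)\,\tau(c_i)\prod_{j\ne i}\sigma_j(c_j\mid t_j).$$

Adding these over $t_{-i}$ gives the objective in (3). Hence the equilibria of $N$ are exactly the pairs $(\sigma,\sigma)$ with $\sigma$ a Bayesian Nash equilibrium, which proves both conditions.

For the size, we count nodes, edges and table entries. There are at most $n|T|$ decisions, each with at most $|C|$ actions, and $n|T|$ utility nodes, each with $|C|$ entries. After edges from decisions with only one action are dropped, each utility node has at most $\log_2|C|$ parents. ∎

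To illustrate, take the baseball managers of [2]. Suppose that the hitting manager knows whether her runner is fast or slow, while the pitching manager has a single type and thinks the runner is fast with probability 0.7. The block has three agents: the hitting manager with a fast runner, the hitting manager with a slow runner, and the pitching manager. The last owns two utility nodes, one for each opponent, scaled by 0.7 and 0.3.

The definition of representation leaves the agents of $N$ free, and Theorem 1 uses this freedom. The construction in [2] has the further property that its agents are the players of $B$. This property is also cheap to obtain, because the same products can be placed in the weights.

**PROPOSITION 1.** *Every finite Bayesian game can be represented by a NID whose agents are the players of the game and whose blocks are its types, with $f(t_i)=(t_i,i)$.*

*Proof.* In block $t_i$, give each player $j$ a decision $D_j$ with domain $C_j$ and no informational parents. For $j\ne i$, let $\mathrm{Mod}[i,D_j]$ have no parents and be uniform on $T_j$. All other Mod variables equal $t_i$. The only utility node belongs to $i$. When the decisions equal $c$ and the uniform Mod variables equal $t_{-i}$, its value is $|T_{-i}|\,p_i(t_{-i}\mid t_i)\,u_i(t,c)$, where $T_{-i}=\prod_{j\ne i}T_j$.

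No agent self-models, so (2) says that $\Phi=\Theta$. At position $(t_i,D_i)$ the weights are $W(t_{-i},c)=p_i(t_{-i}\mid t_i)\,u_i(t,c)$, and label profiles outside $T_{-i}$ have weight zero. Thus (1) is (3), with $\sigma_j(\cdot\mid t_j)=\Theta_{D_j}^{t_j}$. At every other position all weights vanish, so (1) holds for any strategy. The equilibria of the NID are therefore the Bayesian Nash equilibria, extended arbitrarily to those other positions. ∎

The utility tables of this NID again have $n|T||C|$ entries in total, counting only the values that the Mod variables can take.

We turn to the opposite direction. In [2] the definition is left to analogy, and the argument first gives each decision an agent of its own. Accordingly, we say that $B$ *represents* $N$ if there is an injective map from positions to types for which conditions 1 and 2 hold. Matching now means that both strategies at each position equal the strategy of the corresponding type. When every agent has one decision in each block, positions are just (block, agent) pairs.

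Some NIDs have no such representation, as observed in [2]. For a concrete case, take one agent $\alpha$ with a decision $D\in\{0,1\}$ in block $K$ and utility equal to $D$. In a second block $L$, let $D$ be an automaton that plays 0. In $K$, let $\mathrm{Mod}[\alpha,D]$ be uniform on $\{K,L\}$. Equations (1) and (2) have a unique solution, in which $\Theta_D^K$ plays 1 and $\Phi_D^K$ is uniform. No strategy of a type equals both. Together with Theorem 1, this shows that NIDs are strictly more expressive than Bayesian games. Self-modeling is the only obstacle.

**THEOREM 2.** *Every finite NID in which no agent self-models can be represented, in the sense just defined, by a Bayesian game. One type per player suffices.*

*Proof.* Let the players be the positions, and map each position to its only type. The actions of player $x=(K,D)$ are the pure strategies for $D$ in $K$. For an action profile $a$, let $\delta_a$ put the point mass $\delta_{a_y}$ at each position $y$, leaving the automata with their fixed strategies. Give player $x$ the payoff $V_D^K(\delta_{a_x},\delta_a)$.

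Draw the actions independently, $a_x$ from $\tau$ and every other $a_y$ from $\Theta_y$. In each summand of $V_D^K(\delta_{a_x},\delta_a)$, the weight and any automaton factors are constants. The remaining factors concern different decisions, hence different players, so they are independent. Taking expectations factor by factor shows that $x$ has expected payoff $V_D^K(\tau,\Theta)$. So $\Theta$ is an equilibrium of this game exactly when it satisfies (1) with $\Phi=\Theta$. Since no agent self-models, $\Phi=\Theta$ is precisely condition (2). ∎

## 5. CONCLUSION

We have shown that a finite Bayesian game can be represented in one NID block of linear size, by giving each type a decision and each term of its expected payoff a utility node. We have also shown how to retain the original agents, and how to read a finite NID without self-modeling as an ordinary game among its positions.

Cyclic belief structures were introduced in [2] partly so that NIDs could encompass Bayesian games. Theorem 1 shows that the definition of representation does not require them once additional agents are allowed. Our constructions fold beliefs into utilities, however, and a modeler who wants those beliefs to remain visible has good reason to prefer the construction of Gal and Pfeffer.

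## 6. REFERENCES

[1] J. Foxabbott, R. Subramani, and F. R. Ward. Higher-order belief in incomplete information MAIDs. In *Proc. 24th International Conference on Autonomous Agents and Multiagent Systems (AAMAS)*, 2025.

[2] Y. Gal and A. Pfeffer. Reasoning about rationality and beliefs. In *Proc. 3rd International Joint Conference on Autonomous Agents and Multiagent Systems (AAMAS)*, 2004.

[3] Y. Gal and A. Pfeffer. Networks of influence diagrams: A formalism for representing agents' beliefs and decision-making processes. *Journal of Artificial Intelligence Research*, 33:109–147, 2008.

[4] J. C. Harsanyi. Games with incomplete information played by "Bayesian" players, I–III. *Management Science*, 14, 1967–68.

[5] J. T. Howson and R. W. Rosenthal. Bayesian equilibria of finite two-person games with incomplete information. *Management Science*, 21(3):313–315, 1974.

[6] D. Koller and B. Milch. Multi-agent influence diagrams for representing and solving games. *Games and Economic Behavior*, 45(1):181–221, 2003.

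[7] R. B. Myerson. *Game Theory: Analysis of Conflict*. Harvard University Press, 1991.
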